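# Real Linear Codes Enlarge the Achievable Rate Region of 3-User Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of three private messages over a classical-quantum broadcast channel, and derive a single-letter inner bound that contains the coset code bound of Gouiaa and Padakandla. The new ingredient is a layer of undithered linear codes over the reals, in which one Gaussian matrix spreads three correlated seeds. Marton's binning penalty is then paid per seed coordinate instead of per channel use. The price is an explicit single-letter term, which can vanish.

We exhibit non-commuting channels, indexed by a large integer $q$, on which the following holds when two receivers are served at exactly their capacities. The new bound gives the remaining receiver $\ln q-3$ nats, and no code gives it more than $\ln q+\ln\ln q+9$. The coset code bound gives it at most $2\ln\ln q+16$, and so does each finite-letter extension of that bound. The last estimate uses no algebra. It covers schemes built on arbitrary partitions of IID auxiliary sequences.

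## I. Introduction

A transmitter sends independent messages to three receivers (Rxs) over a classical-quantum broadcast channel (3-CQBC). We seek inner bounds to the capacity region.

Superposition coding and Marton's binning [3] were extended to quantum outputs in [4]–[6]. With three Rxs, interference is a function of two codewords. Padakandla and Pradhan [7] showed that coset codes let a classical Rx decode such a function without decoding its arguments. Gouiaa and Padakandla [1], [2] carried this strategy to the 3-CQBC and combined it with IID codes; see also [8]. Their region $\alpha_{US}$ [1, Thm. 4] is, to our knowledge, the largest published single-letter inner bound for this channel.

For two classical Rxs, Huang, Liu and Liu [9] recently showed that Marton's bound can improve when applied to two channel uses. Salek and Smith [10] expressed the two-receiver capacity region through auxiliaries of unbounded size that encode block codes. We therefore compare our bound with every finite-letter extension of $\alpha_{US}$.

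IID codes and randomly shifted coset codes share a feature: a codebook can be viewed as a random cell in a partition of the auxiliary sequences. This makes them easy to analyze, but it limits the interference they can align. We drop the random shift and work in a subspace of real space. We obtain two results.

- **Theorem 1** is a single-letter inner bound for every 3-CQBC. It contains $\alpha_{US}$, read with the misprints listed in Sec. V-A repaired (Prop. 1).
- **Theorem 2** concerns an explicit family of channels with large alphabets. When Rxs 2 and 3 operate at exactly their capacities, the new bound is optimal to first order for Rx 1. Partition schemes over any fixed number of letters achieve a vanishing fraction of that rate as $q\to\infty$.

Several tools are borrowed. Gaussian matrices underlie sparse superposition codes [11]. Our estimate of output statistics adapts the conditional second moment method of Mondelli and Montanari [12]. The outer code follows [13]. The coset layer is that of [1], [7], written with syndromes and with rank conditions like those of [14]. The device of making a Rx lose rate unless it decodes its interference comes from [7]. Our converse uses ideas related to aligned image sets [15] and to symmetrizability [16].

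## II. Preliminaries and Problem Statement

Logarithms are natural and $[n]=\{1,\dots,n\}$. For $S\subseteq[3]$, $R_S$ is a sum of rates and $Z_S$ is a tuple of variables. The total correlation $\mathrm{TC}(Z_S)$ is the relative entropy between the joint law and the product of the marginals.

A 3-CQBC consists of a finite set $\mathcal X$, states $\rho_x$ on a finite-dimensional system $Y_1Y_2Y_3$, and a cost $\kappa:\mathcal X\to[0,\infty)$. A code maps three independent uniform messages to $x^n$, and Rx $j$ measures $Y_j^n$. A quadruple $(R_1,R_2,R_3,\tau)$ is *achievable* if there are codes with these limiting rates, vanishing average error, and limiting average cost per letter at most $\tau$. The achievable set is closed and convex.

We use five known facts. In the first three the sources are IID, $B$ may be quantum, and errors are averaged over the random maps.

- **(F1)** [17] If $Z^n$ is binned uniformly at a rate above $H(Z|B)$, it can be recovered from its bin index and $B^n$ with vanishing error.
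- **(F2)** [18] A two-universal hash of $Z^n$ at a rate below $H(Z|B)$ is asymptotically uniform and independent of $B^n$, in trace norm.
- **(F3)** [13, Thm. 1] Bin classical sequences $V_j^n$ independently at rates $r_j$, where $r_S<H(V_S|Q)$ for all nonempty $S$. Then the indices are asymptotically jointly uniform and independent of $Q^n$, in total variation.
- **(F4)** [19] $D(\rho\|\sigma)\le\ln\operatorname{tr}(\rho\sigma^{-1/2}\rho\sigma^{-1/2})$ when $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.
- **(F5)** [20, Ch. 7] For $m\ge2\ell$, the $\ell\times\ell$ corner $\Gamma$ of a Haar orthogonal $m\times m$ matrix has density $c_m\det(I-\Gamma^{\mathsf T}\Gamma)^{(m-2\ell-1)/2}$ on $\|\Gamma\|<1$.

## III. Real Linear Codes in Broadcast Communication

**Example 1.** Let $q$ be a large integer and put
$$C=\ln q,\qquad L=2\lceil\ln q\rceil,\qquad d=q^3.$$
Cut $\mathbb R$ into $qL$ intervals of equal standard Gaussian measure. Let $\phi$ map each interval to its conditional mean. The set $\mathcal A=\phi(\mathbb R)$ is symmetric and does not contain $0$.

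The inputs are the tuples $x=(b,x_1,x_2,x_3)$ with $b\in\mathbb Z_{q^2}$, $x_1\in q^{-1}\mathbb Z^d$, $x_2,x_3\in\mathcal A^d$ and
$$\|x_1-x_2-x_3\|_1\le d/q.\tag{1}$$
Let $\mathcal X_1$ be the finite set of values of $x_1$ that occur. There is no cost. The random choices below are independent across Rxs and channel uses.

*Rx 1* obtains a uniformly random function $h:\mathcal X_1\times\mathbb Z_{q^2}\to\{\pm1\}$ and the state
$$|\psi^h_x\rangle=\frac1q\sum_{z\in\mathbb Z_{q^2}}h(x_1,z)\,e^{2\pi\mathrm i\,bz/q^2}|z\rangle .$$
These states do not commute. For fixed $h$ and $x_1$ they form an orthonormal basis indexed by $b$, and
$$\mathbb E_h|\langle\psi^h_x|\psi^h_{x'}\rangle|^2=q^{-2}\quad\text{if }x_1\ne x_1'.\tag{2}$$

*Rx $j\in\{2,3\}$* obtains an erasure with probability $1-1/d$. Otherwise it obtains $(\omega,\omega([x_j]))$. Here $[x_j]=\{x_j,-x_j\}$ is one of $n_0=(qL)^d/2$ classes, and $\omega$ is uniform among the maps from classes to $[q^d]$ with fibres of equal size. Each of these two Rxs has capacity $C$, attained by a uniform $x_j$.

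As in [1], we ask for the best rate of Rx 1 when Rxs 2 and 3 are both served at capacity.

Informally, Rx 1 can read $2C$ nats from $b$, but it must spend part of this on identifying $x_1$. With independent IID codes for Rxs 2 and 3, the sum $x_2^n+x_3^n$ takes about $e^{2nC}$ values, and nothing is left. A finite-field code aligns this sum only up to carries. Such shaping losses are studied in [21]. Here there are $d$ carries per letter, which is too many to decode.

Suppose instead that $x_{j,t}=\phi(A_ts_j/\sqrt n)$, with common matrices $A_t$ and seeds $s_j\in\mathbb R^n$. Then Rx 1 only needs $s_2+s_3$ to precision $1/q$. This costs $n(C+O(1))$ nats and leaves it a rate of about $C$.

### A. Elements of a General Scheme

The seeds may be arbitrary jointly Gaussian vectors, of a dimension $\mu n$ that we are free to choose. Their correlation is paid for $\mu n$ times. Since there is no dither, the outputs need not look IID to a Rx that knows the matrices, and we must bound the resulting loss. Coset codes and IID codes can then be placed on top of the real layer.

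## IV. Combining Real Linear Codes with Coset Codes

**Definition 1.** A *test channel* consists of the following.

1. An integer $d\ge1$, a number $\mu>0$, and a centred Gaussian row vector $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb R^\ell$ with nonsingular covariance $\Sigma$. Each $\xi_j$ is a block of coordinates.
2. Finite-valued, almost everywhere continuous maps $\phi_j$. We put $T_j=\phi_j(\xi_j^d)$ and $T=(T_1,T_2,T_3)$, where $\xi^d$ consists of $d$ independent copies of $\xi$.
3. A conditional PMF of finite-valued $(Z_1,Z_2,Z_3,X)$ given $T$. The outputs have state $\rho_X$.
4. A finite set $\mathcal E$ of *checks*. Check $e$ has a rate $\lambda_e\ge0$, a finite field $\mathbb F_e$, and letters $U_{e1},U_{e2},U_{e3}$ in a finite vector space over $\mathbb F_e$. Each $U_{ej}$ is a function of $Z_j$.

For a subspace $\mathcal L\subseteq\mathbb F_e^3$, let $\mathcal LU_e=(\sum_ja_jU_{ej})_{a\in\mathcal L}$. For side information $B$, define
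$$\Psi(B)=\min_{(\mathcal L_e)}\Big\{H\big((\mathcal L_eU_e)_{e\in\mathcal E}\,\big|\,B\big)+\sum_e\lambda_e(3-\dim\mathcal L_e)\Big\},$$
$$\Psi_j(B)=\min_{E\subseteq\mathcal E}\Big\{H\big((U_{ej})_{e\in E}\,\big|\,B\big)+\sum_{e\notin E}\lambda_e\Big\}.$$

Next fix $j$. Let $\sigma_T$ be the state of $Y_j$ given $T$, and let $\sigma=\mathbb E\sigma_T$. Choose an orthogonal decomposition of $\operatorname{supp}\sigma$ in which all the $\sigma_T$ are block diagonal. A single block is always allowed. Denote the blocks by $\sigma_{T,y}$ and $\sigma_y$, and put $\pi_y=\operatorname{tr}\sigma_y$.

For a nondegenerate jointly Gaussian pair $(\xi,\xi')$ with both marginals $N(0,\Sigma)$, form $(T,T')$ from $d$ independent copies of the pair. Put
$$K_y=\frac1{\pi_y}\mathbb E\operatorname{tr}\big(\sigma_{T,y}\,\sigma_y^{-1/2}\sigma_{T',y}\,\sigma_y^{-1/2}\big),\qquad
\Delta_j=\sup_{(\xi,\xi')}\Big\{\sum_y\pi_y\ln K_y-\mu I(\xi;\xi')\Big\}.$$
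The supremum is over one $\ell\times\ell$ cross-covariance matrix. An independent pair gives $K_y=1$, so $\Delta_j\ge0$.

**Theorem 1.** *A nonnegative quadruple $(R_1,R_2,R_3,\tau)$ is achievable if there is a test channel with $\mathbb E\kappa(X)\le\tau$ such that, for every nonempty $S\subseteq[3]$,*
$$R_S\le\sum_{j\in S}\big[I(T_j;Y_j)-\Delta_j\big]-\mu\,\mathrm{TC}(\xi_S)+\Theta_S,\tag{3}$$
*where*
$$\Theta_S=H(Z_S|T)+\Psi(Z_S,T)-\Psi(\emptyset)-\sum_{j\in S}\big[H(Z_j|T_j,Y_j)-\Psi_j(T_j,Y_j)\big].$$

Let $\alpha_{RL}$ be the closed convex hull of these quadruples.

**Remark 1.** Marton's penalty for the auxiliaries $\xi_j^d$ would be $d\,\mathrm{TC}(\xi_S)$. In (3), the factor $d$ is replaced by $\mu$. Example 1 uses $d=q^3$ and $\mu=1$, with every $\Delta_j=0$. If $T$ is constant and $\Sigma=I$, then (3) reduces to $R_S\le\Theta_S$.

The proof occupies the rest of this section.

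### A. Code Structure

Generate $(Z^n,X^n,Y^n)$ memorylessly from an IID sequence $T^n$. The real layer is described by a random matrix $A$, and the coset layer by syndromes $F=(F_1,F_2,F_3)$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *For each $n$ there is a random variable $A$, conditionally independent of $(Z^n,X^n,Y^n)$ given $T^n$, such that for all $S$ and $j$,*
$$\mathrm{TC}(T_S^n|A)\le n\mu\,\mathrm{TC}(\xi_S)+o(n),\qquad I(A;Y_j^n)\le n\Delta_j+o(n).$$

**Lemma 2.** *Fix $\eta>0$, finitely many classical systems $B$, and finitely many possibly quantum systems $B_j$. For some $n$ there are functions $F_j$ of $Z_j^n$ such that, for all these systems,*
$$|H(F|B^n)-n\Psi(B)|\le\eta n,\qquad|H(F_j|B_j^n)-n\Psi_j(B_j)|\le\eta n.$$
*By repetition, the same holds for every multiple of $n$.*

### B. Encoding and Decoding

The messages are carried by an outer binning code.

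**Lemma 3.** *Let $(Q,V_1,V_2,V_3,X)$ be random variables with each $V_j$ finite-valued and $\mathbb E\kappa(X)\le\tau$. Suppose that*
$$R_S<H(V_S|Q)-\sum_{j\in S}H(V_j|Y_j,Q)$$
*for every nonempty set $S$ of users with positive rates. Then $(R_1,R_2,R_3,\tau)$ is achievable.*

*Proof.* By Carathéodory's theorem we may take $Q$ finite. Ignore users of rate zero. Bin each $V_j^n$ twice, independently: into $M_j$ at rate $R_j$, and into $I_j$ at a rate slightly above $H(V_j|Y_j,Q)$. By (F1), Rx $j$ recovers $V_j^n$, and hence $M_j$, from $(Y_j^n,Q^n,I_j)$.

Declare failure if some Rx errs or the cost per letter exceeds $\tau+\delta$. The failure probability tends to zero. By (F3), it still does if we make all indices uniform and independent of $Q^n$, while keeping the conditional law of $X^n$ given the indices and $Q^n$.

That conditional law is a randomized encoder for the messages $M_j$. Fix the binnings, $Q^n$, the $I_j$ and the encoder's randomness so that the failure probability is at most its mean. Since $\kappa$ is bounded, the average cost is at most $\tau+\delta+o(1)$. Let $\delta\to0$. ∎

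### C. Rate Analysis

Take $F$ from Lemma 2, with $B\in\{\emptyset\}\cup\{(Z_S,T):S\subseteq[3]\}$ and $B_j=(T_j,Y_j)$. Take $A$ from Lemma 1. Apply Lemma 3 to $n$ channel uses, with $Q=(A,F)$ and $V_j=(T_j^n,Z_j^n)$.

The chain rule and the conditional independence in Lemma 1 give
$$\begin{aligned}H(V_S|A,F)&=H(T_S^n|A)+H(Z_S^n,F|T_S^n,A)-H(F|A)\\&\ge H(T_S^n|A)+nH(Z_S|T)+H(F|Z_S^n,T^n)-H(F).\end{aligned}$$
Also $I(T_j^n;Y_j^n|A)\ge nI(T_j;Y_j)-I(A;Y_j^n)$. Therefore
$$\begin{aligned}H(V_j|Y_j^n,A,F)&\le H(T_j^n|Y_j^n,A)+H(Z_j^n|T_j^n,Y_j^n,F_j)\\&\le H(T_j^n|A)-nI(T_j;Y_j)+I(A;Y_j^n)\\&\quad+nH(Z_j|T_j,Y_j)-H(F_j|T_j^n,Y_j^n).\end{aligned}$$
By Lemmas 1 and 2, the bound on $R_S$ in Lemma 3 is at least $n$ times the right side of (3), minus $5\eta n+o(n)$. Reduce each positive rate slightly, choose $\eta$ small and $n$ large, and use closedness. This proves Theorem 1. ∎

## V. Comparison with Coset Codes

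### A. The Coset Code Bound

The scheme of [1, Thm. 4] has three kinds of codebooks.

- A public codebook has letter $W$ and rate $\nu_0$, which is shared among the three messages.
- IID codebooks $c$ have letters $U_c$ (the $Q_{ij}$ and $V_j$ of [1]). Each is decoded by its owner and possibly by other Rxs.
- For $\{i,j,k\}=[3]$, coset codebooks $ij$ and $kj$ have letters in a common field $\mathbb F_j$. They are decoded by their owners $i$ and $k$. Rx $j$ decodes $U_j^\oplus=U_{ij}+U_{kj}$.

Each non-public codebook has a message rate $\nu_c$ and a bin rate $\beta_c$. The rate $R_j$ is user $j$'s share of $\nu_0$ plus the message rates of its codebooks. Define the redundancies
$$\lambda_0=H(W)-\nu_0,\qquad\lambda_c=H(U_c|W)-\nu_c-\beta_c\quad(c\text{ IID}),$$
$$\lambda_{ij}=\ln|\mathbb F_j|-\nu_{ij}-\beta_{ij},\qquad\lambda_j^\oplus=\min\{\lambda_{ij},\lambda_{kj}\}.$$
Let $\mathcal D_j$ index the non-public letters decoded by Rx $j$, including $U_j^\oplus$. Write $\lambda(E)$ for the total redundancy of a set $E$ of letters.

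The covering bounds are
$$\sum_{c\in\mathcal K}(\lambda_c+\nu_c)+\sum_{j\in\mathcal I}\lambda_j^\oplus\le H\big(U_{\mathcal K},(U_{ij}+\theta_jU_{kj})_{j\in\mathcal I}\,\big|\,W\big).\tag{4}$$
They are imposed for all $\mathcal I\subseteq[3]$, all nonzero $\theta_j\in\mathbb F_j$, and all sets $\mathcal K$ of non-public codebooks that contain no coset codebook $ij$ with $j\in\mathcal I$. The decoding bounds are, for all $E\subseteq\mathcal D_j$,
$$\lambda(E)\ge H(U_E|U_{\mathcal D_j\setminus E},W,Y_j),\qquad\lambda_0+\lambda(\mathcal D_j)\ge H(W,U_{\mathcal D_j}|Y_j).\tag{5}$$
We write $\alpha_{US}$ for the closed convex hull of the resulting region, with $\mathbb E\kappa(X)\le\tau$. We write $\alpha_{US}^{(k)}$ for this region applied to $k$ channel uses and divided by $k$.

The printed statement of [1, Thm. 4] has several misprints. We take the public rate to be the sum of its three parts, include $Q_D$ in the joint entropy of the covering bound, combine the two letters that lie in the same field, and use a common unit for all rates. We also restore the terms $H(W)$ and $\ln|\mathbb F_j|$ in the last decoding bounds, and allow any choice of decoders for the IID codebooks. With these changes, the bounds of [1] imply (4) and (5).

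### B. Partition Schemes

Boldface denotes sequences over a block of $N$ channel uses.

**Definition 2.** The set $\mathscr P_k$ consists of the nonnegative rate triples with the following property. For every $\eta>0$ there are finite-valued $(Z_1,Z_2,Z_3,X^k)$, an integer $n$, and arbitrary functions $F_j$ of $\mathbf Z_j=Z_j^n$ such that, for $n$ independent copies and $N=nk$,
$$H(\mathbf Z_j|\mathbf Y_j,F_j)\le\eta N,\qquad NR_S\le H(\mathbf Z_S|F_S)+\eta N\tag{6}$$
for all $j$ and all nonempty $S$.

Here $F_j$ names the codebook into which Rx $j$ decodes. It may be a bin index, or a coset of a linear code or of any subgroup.

**Proposition 1.** *For every 3-CQBC, $\alpha_{US}\subseteq\alpha_{RL}$. For every $k$, the rate triples of $\alpha_{US}^{(k)}$ lie in the closed convex hull of $\mathscr P_k$.*

The proof is in Appendix C.

**Theorem 2.** *Consider Example 1 with $q$ larger than an absolute constant.*

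*(a) The triple $(\ln q-3,C,C)$ lies in $\alpha_{RL}$.*

*(b) For every $k\ge1$, if $(R_1,C,C)$ lies in the closed convex hull of $\mathscr P_k$, then $R_1\le2\ln\ln q+16$. In particular, this holds on $\alpha_{US}^{(k)}$.*

*(c) If $(R_1,C,C)$ is achievable, then $R_1\le\ln q+\ln\ln q+9$.*

**Remark 2.** The separation is proved on the line $R_2=R_3=C$. By closedness it persists nearby for each fixed $k$. We do not estimate the size of that neighbourhood. It must shrink along a subsequence of $k$, because the multi-letter regions exhaust the capacity region.

**Remark 3.** The proof uses only (2) and the orthonormal basis property of Rx 1's states. It therefore also covers the classical channel in which Rx 1 sees $(h,b+h(x_1))$, for a uniformly random $h:\mathcal X_1\to\mathbb Z_{q^2}$.

### C. Proof of Theorem 2(a)

Let $\xi_2,\xi_3,\zeta$ be independent standard normals, and let $\xi_1=\xi_2+\xi_3+\zeta/(4q)$. Take $\mu=1$. Then $\mathrm{TC}(\xi_S)=0$ if $1\notin S$, and in every case
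$$\mathrm{TC}(\xi_S)\le\tfrac12\ln(1+32q^2)\le\ln q+2.$$

For $j=2,3$, let $T_j=\phi(\xi_j^d)$, applied coordinatewise. Let $T_1$ be the point of $q^{-1}\mathbb Z^d$ nearest to $\xi_1^d$, replaced by a fixed element of $\mathcal X_1$ if it falls outside $\mathcal X_1$. Let $Z_1$ be uniform on $\mathbb Z_{q^2}$ and independent of $T$. Take $Z_2,Z_3$ constant and use no checks.

Send $X=(Z_1,T_1,T_2,T_3)$ if this satisfies (1). Otherwise, send the same tuple with $T_1$ replaced by the grid point nearest to $T_2+T_3$.

*Rx 1.* Let $a\le\sqrt{2\ln(qL)}$ be the largest finite endpoint of the quantizer, and put $c=a+2$. For large $q$ we have $L\ge32c$. The bounded intervals have total length $2a$, and a standard normal conditioned on an interval has variance at most one. Hence
$$\mathbb E|\xi_2-\phi(\xi_2)|\le\frac{2a+2}{qL}\le\frac1{16q}.$$
The rounded value of $\xi_1$ therefore differs from $\phi(\xi_2)+\phi(\xi_3)$ by at most $7/(8q)$ in mean absolute value. The difference has second moment at most 9. By Chebyshev's inequality, $\Pr(X_1\ne T_1)\le576q^2/d=576/q$.

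Measuring in the basis given by $(h,T_1)$ and applying Fano's inequality gives $H(Z_1|T_1,Y_1)\le1$ for large $q$. So $\Theta_S\ge2\ln q-1$ if $1\in S$, and $\Theta_S=0$ otherwise. Since $Z_1$ is uniform, the state of $Y_1$ given $T$ is constant. Thus $I(T_1;Y_1)=\Delta_1=0$.

*Rxs 2 and 3.* Clearly $I(T_j;Y_j)=C$. To evaluate $\Delta_j$, use two blocks, erased and unerased. The erased block has $K_y=1$. Let $r$ be the correlation of $\xi_j$ and $\xi_j'$, and put
$$w(r)=qL\Pr\big(\phi(\xi_j)=\phi(\xi_j')\big),\qquad f(r)=\tfrac12\big(w(r)^d+w(-r)^d\big)=n_0\Pr\big([T_j]=[T_j']\big).$$
Two distinct classes collide under $\omega$ with probability $(n_0q^{-d}-1)/(n_0-1)$. So the unerased block has
$$K=q^d\Pr\big(\omega([T_j])=\omega([T_j'])\big)=1+\frac{q^d-1}{n_0-1}\big(f(r)-1\big).$$

By the Hermite expansion, $w$ is a power series with nonnegative coefficients and $w(0)=1$. Hence $f$ is an even series of the same kind. Bounding the conditional density of $\xi_j'$ given $\xi_j$ gives
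$$w(r)\le2+\frac{2a}{\sqrt{2\pi(1-r^2)}}\le\frac c{\sqrt{1-r^2}}.$$
For $|r|\le\frac12$ we have $f(r)-1\le4r^2f(\frac12)$, and for $|r|>\frac12$ we have $f(r)-1\le4r^2f(r)$. In both cases,
$$0\le f(r)-1\le4r^2(2c)^d(1-r^2)^{-d/2}.$$
Since $(q^d-1)/(n_0-1)\le2L^{-d}$ and $L\ge32c$,
$$K\le1+r^2(1-r^2)^{-d/2}\le(1-r^2)^{-d/2}.$$
Thus $\frac1d\ln K\le-\frac12\ln(1-r^2)=I(\xi_j;\xi_j')\le I(\xi;\xi')$, and $\Delta_j=0$.

All seven bounds (3) now hold at $(\ln q-3,C,C)$. ∎

### D. Proof of Theorem 2(b)

In the next three lemmas, $\mathbf X$ is any random input of length $N$ to Example 1. The variable $V$ is finite-valued, the outputs depend on it only through $\mathbf X$, and $j\in\{2,3\}$. The proofs are in Appendix D.

**Lemma 4.** *There is a constant $\Lambda$, depending only on $q$, such that*
$$H(\mathbf X_j|V)\le2N+\Lambda\,I(\mathbf X;\mathbf Y_j|V).\tag{7}$$
*For each $k$ there is a constant $\Lambda_k$, depending only on $q$ and $k$, such that for $N=k$,*
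$$H(\mathbf X_j|V)\ge kd\ln(qL)-2k-\Lambda_k\big[kC-I(\mathbf X;\mathbf Y_j|V)\big].\tag{8}$$

**Lemma 5.** *There is a set $J\subseteq[N]$, determined by $(V,\mathbf X)$, such that $\Omega=(V,J,(X_{1,t})_{t\in J})$ satisfies*
$$I(V;\mathbf Y_1)+H(\Omega|V)\le2C\,\mathbb E|J|+2N.$$

**Lemma 6.** *Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\Omega$, and put $\delta_j=\frac q{dN}\mathbb E\sum_{t\in J}\|X_{j,t}-X_{j,t}'\|_1$. Then*
$$I(\mathbf X;\mathbf Y_j|\Omega)\le C(N-\mathbb E|J|)+N\big[\ln(1+2L)+1+\delta_j\big].$$

The set $\mathscr P_k$ is compact and satisfies $R_2,R_3\le C$. A point $(R_1,C,C)$ of its convex hull is therefore a mixture of points of $\mathscr P_k$ of the same form. So let $(R_1,C,C)\in\mathscr P_k$, and fix a scheme satisfying (6) with $\eta\le1$ and $3\eta\max\{\Lambda,\Lambda_k\}\le1$.

*Step 1: $\mathbf X_2$ is almost uniform given $\mathbf Z_3$.* By (6),
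$$H(\mathbf Z_3|F_3)\le I(\mathbf Z_3;\mathbf Y_3)+\eta N\le NC-I(\mathbf X;\mathbf Y_3|\mathbf Z_3)+\eta N,$$
$$H(\mathbf Z_2|F_2,\mathbf Z_3)\le I(\mathbf X;\mathbf Y_2|\mathbf Z_3)+\eta N.$$
The left sides sum to at least $2NC-\eta N$, by (6) with $S=\{2,3\}$. Hence
$$I(\mathbf X;\mathbf Y_3|\mathbf Z_3)+\big[NC-I(\mathbf X;\mathbf Y_2|\mathbf Z_3)\big]\le3\eta N,$$
and both terms are nonnegative.

Apply (7) to the first term. Apply (8) to each of the $n$ independent blocks in the second. This is the only use of the IID structure. We obtain
$$H(\mathbf X_3|\mathbf Z_3)\le3N,\qquad H(\mathbf X_3|F_3)\le(C+4)N,\qquad H(\mathbf X_2|\mathbf Z_3)\ge Nd\ln(qL)-3N.\tag{9}$$
The same bounds hold with 2 and 3 exchanged.

*Step 2: the sum reveals both summands.* Apply Lemma 5 with $V=(\mathbf Z_1,F_2,F_3)$, and let $\mathbf X'$ be as in Lemma 6. Define $\theta\in\{0,\pm1\}^{Nd}$ by $\theta_t=\operatorname{sgn}(X_{3,t}'-X_{3,t})$ for $t\in J$, coordinatewise, and $\theta_t=0$ otherwise.

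For $t\in J$ we have $X_{1,t}=X_{1,t}'$. So (1) gives
$$\|X_{3,t}-X_{3,t}'\|_1\le\langle\theta_t,X_{2,t}-X_{2,t}'\rangle+2d/q.$$
Exchanging $\mathbf X$ and $\mathbf X'$ preserves the joint law and negates $\theta$. Therefore
$$\delta_3\le2+\frac{2q}{dN}\mathbb E\langle\theta,\mathbf X_2\rangle.\tag{10}$$

Since $\Omega$ determines $F_3$, the pair $(\mathbf X_3',F_3)$ has the same law as $(\mathbf X_3,F_3)$. By (9),
$$H(\theta|\mathbf Z_3)\le H(J)+H(\mathbf X_3|\mathbf Z_3)+H(\mathbf X_3'|F_3)\le(C+8)N.$$
Hence $H(\mathbf X_2|\theta)\ge Nd\ln(qL)-(C+11)N$.

A uniform element of $\mathcal A$ is a conditional expectation of a standard normal, so it is 1-subgaussian. Apply the variational formula for relative entropy to the law of $\mathbf X_2$ given $\theta$, against the uniform law. For every $u>0$,
$$u\,\mathbb E\langle\theta,\mathbf X_2\rangle\le(C+11)N+u^2Nd/2.$$
Thus $\mathbb E\langle\theta,\mathbf X_2\rangle\le N\sqrt{2d(C+11)}\le Nd/q$, because $d=q^3$ and $q$ is large. By (10), $\delta_3\le4$. Symmetrically, $\delta_2\le4$.

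*Step 3: the sum rate.* The variable $\Omega$ determines every $F_j$. By (6) and Lemmas 5 and 6,
$$\begin{aligned}N(R_1+2C)&\le H(\mathbf Z_1|F)+H(\Omega|V)+H(\mathbf Z_2|\Omega)+H(\mathbf Z_3|\Omega)+\eta N\\&\le I(V;\mathbf Y_1)+H(\Omega|V)+\sum_{j=2,3}I(\mathbf X;\mathbf Y_j|\Omega)+4\eta N\\&\le2NC+N\big[2\ln(1+2L)+12+4\eta\big].\end{aligned}$$
Let $\eta\to0$ and use $1+2L\le5\ln q$. ∎

### E. Proof of Theorem 2(c)

Take reliable codes with messages $M_1,M_2,M_3$ and rates $(R_1,C,C)$. Fano's inequality gives $I(\mathbf X;\mathbf Y_3|M_3)=o(N)$. By (7), $H(\mathbf X_3|M_3)\le2N+o(N)$.

Put $V=(M_1,\mathbf X_3)$. Then $H(M_2|V)\ge NC-2N-o(N)$. With $\Omega$ from Lemma 5, Fano's inequality also gives
$$NR_1\le I(V;\mathbf Y_1)+o(N),\qquad H(M_2|V)\le H(\Omega|V)+I(\mathbf X;\mathbf Y_2|\Omega)+o(N).$$
Now $\mathbf X_3'=\mathbf X_3$, so (1) yields $\delta_2\le2$. Lemmas 5 and 6 give
$$R_1+C\le2C+\ln(1+2L)+7.$$
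The claim follows from $1+2L\le5\ln q$. ∎

## Appendix A. Proof of Lemma 1

Let $m=\lceil\mu n\rceil+2\ell+1$. Let $G$, of size $m\times\ell$, and $A_1,\dots,A_n$, each of size $d\times m$, be independent standard Gaussian matrices. Put $A=(A_t)_{t\le n}$.

The seeds are the three column blocks of $s=G\Sigma^{1/2}$, and the codeword letters are $\hat T_{j,t}=\phi_j(A_ts_j/\sqrt m)$. The rows of $s$ are independent copies of $\xi$. By data processing,
$$\mathrm{TC}(\hat T_S^n|A)\le\mathrm{TC}(s_S)=m\,\mathrm{TC}(\xi_S).$$

Let $O=G(G^{\mathsf T}G)^{-1/2}$, a Haar-distributed isometry. Define $T_t$ by applying the maps $\phi_j$ to the column blocks of $A_tO\Sigma^{1/2}$. Given $G$, the matrices $A_tO$ are independent and standard Gaussian. So $T^n$ is IID with the required law.

We have $A_ts/\sqrt m=A_tO(G^{\mathsf T}G/m)^{1/2}\Sigma^{1/2}$, and $G^{\mathsf T}G/m\to I$ in probability. Almost everywhere continuity gives $\Pr(T_t\ne\hat T_t)\to0$. By Fano's inequality, replacing $\hat T^n$ by $T^n$ changes each entropy by $o(n)$. This proves the first bound.

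Given $A$, the state of $Y_j^n$ is $\mathbb E_O\bigotimes_t\sigma_{T_t}$. The joint state of $(A,Y_j^n)$ and the product of its marginals are block diagonal in $y^n$, with the same weights $\pi(y^n)=\prod_t\pi_{y_t}$. Apply (F4) in each normalized block, and expand the square using an independent copy $O'$ of $O$.

Given $(O,O')$, the rows of $(A_tO,A_tO')$ are independent Gaussian pairs with cross-covariance $\Gamma=O^{\mathsf T}O'$. Hence
$$I(A;Y_j^n)\le\sum_{y^n}\pi(y^n)\ln\mathbb E_\Gamma\prod_{t=1}^nK_{y_t}(\Gamma).$$

For the corresponding pair $(\xi,\xi')$, we have $I(\xi;\xi')=-\frac12\ln\det(I-\Gamma^{\mathsf T}\Gamma)$. By (F5), the density of $\Gamma$ is at most $c_me^{-n\mu I(\xi;\xi')}$. Integrating the exact density over $\|\Gamma\|\le m^{-1/2}$ shows that $c_m=O(m^{\ell^2/2})$.

If $y^n$ has type $p$, the logarithm above is therefore at most $ng(p)+O(\ln n)$, where
$$g(p)=\sup_\Gamma\Big\{\sum_yp_y\ln K_y(\Gamma)-\mu I(\xi;\xi')\Big\}.$$
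The function $g$ is convex and nonnegative. It is bounded above because $T$ is finite-valued. So it is continuous at the interior point $\pi$ of the simplex, where $g(\pi)=\Delta_j$. The law of large numbers gives the second bound. ∎

## Appendix B. Proof of Lemma 2

First consider one check, with letters $U=(U_1,U_2,U_3)$, field $\mathbb F$ and rate $\lambda$. Let $\mathsf M$ be a uniformly random linear map into $\mathbb F^r$, where $r=\lfloor n\lambda/\ln|\mathbb F|\rfloor$. Put $F_j=\mathsf MU_j^n$.

Given $\mathcal LU^n$, the triple $F$ is determined by $3-\dim\mathcal L$ vectors of $\mathbb F^r$. So for every $\mathsf M$ we have $H(F|B^n)\le n\Psi(B)$. Likewise $H(F_j|B_j^n)\le n\Psi_j(B_j)$.

For two triples of sequences $u$ and $u'$, let $\mathcal L$ be the space of linear relations among the three differences $u_j-u_j'$. Then $\mathcal Lu=\mathcal Lu'$, and the syndromes coincide with probability $|\mathbb F|^{-r(3-\dim\mathcal L)}$. Jensen's inequality and the law of large numbers give
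$$H(F|B^n,\mathsf M)\ge-\mathbb E\ln\sum_{\mathcal L}p(\mathcal LU^n|B^n)\,|\mathbb F|^{-r(3-\dim\mathcal L)}=n\Psi(B)-o(n).$$
Apply (F2) to a suitable number of rows of $\mathsf M$ and use continuity of conditional entropy. This gives
$$H(F_j|B_j^n,\mathsf M)\ge n\min\{\lambda,H(U_j|B_j)\}-o(n).$$
All deficits are nonnegative and have mean $o(n)$. So one choice of $\mathsf M$ serves the whole finite list.

Now induct on the number of checks, and let $(U,\lambda)$ be the last one. Realize the others by syndromes $F^-$ on blocks of length $n'$, with accuracy $\eta/2$. In doing so, enlarge the lists to include every $(B,\mathcal LU)$ and $(B_j,U_j)$.

Treat one block as a letter, and apply the one-check result with rate $n'\lambda$ and side information $(B^{n'},F^-)$. Per block, the conditional entropy of all the syndromes tends to
$$H(F^-|B^{n'})+\min_{\mathcal L}\big\{H(\mathcal LU^{n'}|B^{n'},F^-)+n'\lambda(3-\dim\mathcal L)\big\}.$$
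By the chain rule, this equals
$$\min_{\mathcal L}\big\{n'H(\mathcal LU|B)+H(F^-|B^{n'},\mathcal LU^{n'})+n'\lambda(3-\dim\mathcal L)\big\},$$
which is within $\eta n'/2$ of $n'\Psi(B)$. The same identity, with $U_j$ either revealed or not, handles $\Psi_j$. ∎

## Appendix C. Proof of Proposition 1

Take parameters satisfying (4) and (5). By (5), all non-public redundancies are nonnegative. Adjoining an independent uniform variable to $W$ preserves both sets of bounds, so we may also assume $\lambda_0\ge0$.

Let $T$ be constant, $\Sigma=I$ and $Z_j=(W,U_{\mathcal D_j})$. Embed the letters in vector spaces and use the following checks.

- A public check has rate $\lambda_0$ and letters $(W,W,W)$.
- For each IID codebook $c$, a check has rate $\lambda_c$. Its letter is $(W,U_c)$ at the decoders of $c$ and $0$ elsewhere.
- For each $j$, a sum check over $\mathbb F_j$ has rate $\lambda_j^\oplus$. Its letters at $i,k,j$ are $(U_{ij},W,0)$, $(U_{kj},0,W)$ and $(U_j^\oplus,W,W)$.
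- For each coset codebook $ij$, a private check has rate $\lambda_{ij}-\lambda_j^\oplus$. Its letter is $(W,U_{ij})$ at $i$ and $0$ elsewhere.

*Decoding.* Given a set $E$ of checks, let $E'\subseteq\mathcal D_j$ index the letters that none of these checks reveals to Rx $j$. The checks outside $E$ have total rate at least $\lambda(E')$.

If $E$ reveals $W$ to Rx $j$, apply the first bound in (5) to $E'$. Otherwise $E'=\mathcal D_j$ and the public check lies outside $E$, so the second bound applies. In both cases the expression minimized in $\Psi_j(Y_j)$ is at least $H(Z_j|Y_j)$. Taking $E=\mathcal E$ gives equality. Thus $\Psi_j(Y_j)=H(Z_j|Y_j)$.

*Covering.* Put $\bar\lambda=\lambda_0+\sum_c\lambda_c$, summed over all non-public codebooks. Taking each $\mathcal L_e$ to be the relations that hold by construction gives $\Psi(\emptyset)\le\bar\lambda$.

Fix $S\ne\emptyset$ and subspaces attaining $\Psi(Z_S)$. Let $\mathcal K$ be the set of non-public codebooks whose letters are functions of $(Z_S,(\mathcal L_eU_e)_e)$. It includes all those owned by $S$. We bound the contributions to $\sum_e\lambda_e(3-\dim\mathcal L_e)$.

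- An IID codebook $c\notin\mathcal K$ contributes at least $\lambda_c$.
- A coset codebook $ij\notin\mathcal K$ contributes at least $\lambda_{ij}-\lambda_j^\oplus$ through its private check. It also forces $\dim\mathcal L_e\le2$ at the sum check.
- If both $ij$ and $kj$ lie outside $\mathcal K$, the sum check contributes at least $2\lambda_j^\oplus$ unless $\dim\mathcal L_e=2$. In that case it reveals a nontrivial combination of $U_{ij}$ and $U_{kj}$. Both coefficients are nonzero, by the definition of $\mathcal K$. We then put $j$ in $\mathcal I$.

Using (4), we obtain
$$\begin{aligned}H(Z_S)+\Psi(Z_S)&\ge H(W)+H\big(U_{\mathcal K},(U_{ij}+\theta_jU_{kj})_{j\in\mathcal I}\,\big|\,W\big)+\sum_{c\notin\mathcal K}\lambda_c-\sum_{j\in\mathcal I}\lambda_j^\oplus\\&\ge\bar\lambda+\nu_0+\sum_{c\in\mathcal K}\nu_c\ \ge\ \bar\lambda+R_S.\end{aligned}$$
So $R_S\le\Theta_S$, and $\alpha_{US}\subseteq\alpha_{RL}$.

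Finally, the syndromes of Lemma 2 satisfy $H(Z_j^n|Y_j^n,F_j)\le\eta n$ and
$$H(Z_S^n|F_S)\ge H(Z_S^n|F)\ge n\Theta_S-2\eta n.$$
Applied to $k$ channel uses, these give (6). ∎

## Appendix D. Proofs of Lemmas 4–6

*Lemma 4.* The linear map from laws of $[x_j]$ to laws of $Y_j$ is injective. Indeed, a signed measure in its kernel vanishes on every set of $L^d/2<n_0$ classes, so it is zero. Tensor powers of the map are injective too.

For one letter, $I(X;Y_j)=0$ therefore forces $[X_j]$ to be constant. By compactness, $H([X_j])\le1+\Lambda I(X;Y_j)$ for some $\Lambda$ and all input laws. The outputs $Y_j^{t-1}$ arise from $[X_j]^{t-1}$ through independent noise, so
$$I(\mathbf X;\mathbf Y_j|V)\ge\sum_tI\big(X_t;Y_{j,t}\,\big|\,V,[X_j]^{t-1}\big).$$
Apply the one-letter inequality to each term, and add at most $N\ln2$ for the signs. This gives (7).

For $k$ letters, $kC-I(X^k;Y_j^k)$ is the relative entropy between the output law and the output law of a uniform input. By injectivity, it vanishes only when $[X_j]^k$ is uniform. By compactness,
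$$H([X_j]^k)\ge k\ln n_0-k-\Lambda_k\big[kC-I(X^k;Y_j^k)\big]$$
for some $\Lambda_k$. Averaging over $V$ gives (8). ∎

*Lemma 5.* Given $V=v$ and the functions $h^N$, Rx 1 holds the state $\rho=\sum_{\mathbf x}p(\mathbf x|v)|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|$ in dimension $q^{2N}$. By concavity of the logarithm,
$$H(\rho)\ge-\sum_{\mathbf x}p(\mathbf x|v)\ln\langle\psi_{\mathbf x}|\rho|\psi_{\mathbf x}\rangle.$$
For a fixed $J\subseteq[N]$, let $p_J(\cdot|v)$ be the conditional law of $(X_{1,t})_{t\in J}$. Group the terms of $\rho$ by the set of positions at which their $x_1$-components agree with those of $\mathbf x$. Then (2) gives
$$\mathbb E_{h^N}\langle\psi_{\mathbf x}|\rho|\psi_{\mathbf x}\rangle\le\sum_Jp_J(x_{1,J}|v)\,q^{-2(N-|J|)}.$$
Let $J=J(v,\mathbf x)$ index a largest term. Jensen's inequality gives
$$I(V;\mathbf Y_1)\le2NC-\mathbb EH(\rho)\le N\ln2+2C\,\mathbb E|J|+\mathbb E\ln p_J(X_{1,J}|V).$$
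For each $v$, the function $2^{-N}p_J(x_{1,J}|v)$ is a PMF on pairs $(J,x_{1,J})$. Hence
$$H(\Omega|V)\le N\ln2-\mathbb E\ln p_J(X_{1,J}|V).$$
Add the two bounds. ∎

*Lemma 6.* Condition on a value of $\Omega$. By memorylessness, $I(\mathbf X;\mathbf Y_j)\le\sum_tI(X_t;Y_{j,t})$. A term with $t\notin J$ is at most $C$. A term with $t\in J$ is at most $H(X_{j,t})/d$.

Let $U$ and $U'$ be corresponding coordinates of $X_{j,t}$ and $X_{j,t}'$. Let $D$ be the difference of their ranks in $\mathcal A$. Each quantizer interval has length at least $1/(qL)$, so $|D|\le1+qL|U-U'|$.

The variables $U$ and $U'$ are independent, and $\sum_{z\in\mathbb Z}e^{-|z|/L}\le1+2L$. Therefore
$$H(U)=H(U|U')\le H(D)\le\ln(1+2L)+\frac{\mathbb E|D|}L\le\ln(1+2L)+1+q\,\mathbb E|U-U'|.$$
Sum over the $d$ coordinates and over $t\in J$, and average over $\Omega$. ∎
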